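# Jensen's force and the limits of wiring-independent self-sustained activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimal excitatory/inhibitory model of Buendía *et al.*, input fluctuations ("Jensen's force") sustain low activity for couplings $1/(1-\alpha)<\gamma<1/(1-2\alpha)$, where $\alpha$ is the fraction of inhibitory units. The mechanism is local and has been regarded as insensitive to wiring. We determine how far this holds on locally tree-like hyper-regular networks. The line $4\alpha\gamma=1$ splits the window of couplings. Below it, at every connectivity, activity started from a large set that is at least two-thirds excitatory survives on every such network, for a time exponential in the size up to which the network is tree-like. Above it, for every sufficiently large fixed connectivity, we construct $N$-node networks, tree-like up to size of order $N/\log N$, on which every initial state dies in $O(\log N)$ steps. Both statements hold with high probability. Thus, at large connectivity, persistence is wiring-independent somewhere in the window if and only if $\alpha<1/5$, and throughout it if and only if $\alpha\le1/6$.

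---

Spreading processes on sparse networks are usually analyzed by replacing the network with a tree, or by redrawing the neighbors of each node at every step. For purely excitatory units this "annealed" approach has rigorous support. Above the annealed threshold, the threshold contact process on a random directed graph stays active for an exponentially long time [1,2]. The proofs rely on monotonicity: more activity now never means less activity later.

Inhibition destroys monotonicity, yet the annealed approach still performs well. Larremore *et al.* [3] observed ceaseless activity in random excitatory/inhibitory (E/I) networks and estimated its lifetime by a diffusion approximation. Buendía *et al.* [4] identified a *low-activity intermediate* (LAI) phase and traced it to the convexity of the transfer function near zero input, an effect they named Jensen's force. Their simulations on fixed networks matched the annealed theory, and they concluded that the particular network plays little role. Related models show a similar phase on several architectures [5] and, in a tree approximation, an onset of activity that does not depend on the inhibitory weight [6]. On the other hand, cell-type-specific modularity can change the dynamical regime of rate networks [7].

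How far can the conclusion of [4] be pushed? Jensen's force is computed from the neighborhood of a node, so it is the same on all locally tree-like networks with the same degrees. Does it keep all of them active? To our knowledge, neither a persistence theorem covering all such networks nor a counterexample was available.

Here we give both, and at large connectivity they meet on the line $4\alpha\gamma=1$, which has no counterpart in the annealed phase diagram. At the cortical value $\alpha=1/5$ used in [4], this line falls exactly on the lower edge of the LAI phase.

## 1 Models and Results

### 1.1 Minimal model

A fraction $\alpha\in(0,1/2)$ of the $N$ nodes of a simple directed graph is inhibitory. The numbers $k_e=(1-\alpha)k$ and $k_i=\alpha k$ are positive integers. The network is *hyper-regular* if every node has $k_e$ excitatory and $k_i$ inhibitory in-neighbors, and the same numbers of out-neighbors of each type. This is the case for the networks built in the Methods of [4].

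If node $v$ has $j_v$ active excitatory and $l_v$ active inhibitory in-neighbors, it is active at the next step, independently of the others, with probability
$$p_v=f\Big(\frac{\gamma}{k}(j_v-l_v)\Big),\qquad f(\Lambda)=\min\{1,\max\{0,\Lambda\}\}.$$
Let $E_t$ and $I_t$ count the active excitatory and inhibitory nodes, and let $\tau$ be the first time both vanish. We write
$$r=\gamma(1-\alpha),\qquad \bar r=\gamma(1-2\alpha).$$
The *LAI window* is $\bar r<1<r$. For $r<1$, activity dies in $O(\log N)$ steps on every hyper-regular network, since $\mathbb E E_t\le r^tN$. For $\bar r\ge1$, the fully active state is absorbing.

A network is *$(m,\varepsilon)$-tree-like* if every set $U$ of at most $m$ nodes spans at most $(1+\varepsilon)|U|$ links. For each $\varepsilon>0$, a uniformly random hyper-regular network is $(cN,\varepsilon)$-tree-like with high probability, for some $c>0$ (see Supplementary material, SI-1).

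### 1.2 The worst case for excitation

For $r\ge1$ and $j\le k_e$,
$$\frac{j-l}{k_e}\le f\Big(\frac\gamma k(j-l)\Big)\le\frac\gamma k\,j .$$
The sum of $j_v-l_v$ over excitatory nodes is $k_e(E_t-I_t)$, and the sum of $j_v$ over inhibitory nodes is $k_iE_t$. Hence, given the state at time $t$, every hyper-regular network satisfies
$$\mathbb E E_{t+1}\ge E_t-I_t,\qquad \mathbb E I_{t+1}\le\alpha\gamma E_t. \tag{1}$$

Equality in both bounds gives the recursion $E_{t+1}=E_t-\alpha\gamma E_{t-1}$. It has positive solutions when $4\alpha\gamma\le1$, whereas for $4\alpha\gamma>1$ all nonzero solutions change sign. The same kind of discriminant appears in the fully connected model of [5], where the inhibition of inhibitory units is switched off, and in two-step Hawkes recursions [8]. Here the weights are fixed, and the question is whether wiring alone can realize this worst case.

### 1.3 Below the threshold: persistence on every tree-like network

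**Theorem 1.** *Let $1/(1-\alpha)<\gamma<1/(4\alpha)$, with any connectivity $k$. There are $\varepsilon,c,C>0$, depending only on $\alpha,\gamma,k$, such that on every $(m,\varepsilon)$-tree-like hyper-regular network, and from every initial state with $I_0\le E_0/2$,*
$$\mathbb P(\tau\le t)\le Ce^{-cE_0}+Ct\,e^{-cm}\qquad\text{for all }t.$$

Eq. (1) prevents a sudden collapse but allows a geometric decay. Once the active set is small, tree-likeness makes it grow again (see Methods).

### 1.4 Above the threshold: networks that silence themselves

**Theorem 2.** *Let $\gamma$ lie in the LAI window, with $4\alpha\gamma>1$. For every sufficiently large $k$ with $\alpha k$ an integer, and every $\varepsilon>0$, there are $c,C>0$ and a sequence of hyper-regular networks with $N\to\infty$ such that:*

*(a) each network is $(cN/\log N,\varepsilon)$-tree-like, and the ball of radius $c\log N$ is a tree around all but $o(N)$ of its nodes;*

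*(b) from every initial state, $\mathbb P(\tau>C\log N)\le N^{-1/4}$.*

Start these networks with independent, identically distributed node states. By (a), the inputs of almost every node remain independent for $c\log N$ steps. During that time the mean activity follows the annealed recursion $s\mapsto\langle f(\Lambda)\rangle$ of [4], Jensen's force included, up to $o(1)$. Nevertheless, all activity ends within the same order of time as in the quiescent phase. By comparison, at the same parameters, a uniformly random hyper-regular network started fully active survives for a time $e^{cN}$ with high probability (SI-4).

The networks are rings of layers, in the manner of synfire chains [9]. Activity traveling around the ring passes through three stages.

1. **Competition.** Two halves of a layer excite themselves and inhibit each other. Any surviving state ends with one half fully active and the other silent.
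2. **Concentration.** Biased repetitions of the competition shrink the active block.
3. **Funnel.** A bounded number of layers nearly attains both bounds in Eq. (1), deterministically.

The funnel itself does not need large $k$. It works whenever $r\ge1$ and $\lceil k/\gamma\rceil<4\alpha k$. For the values $\alpha=0.2$, $k=15$, $\gamma=1.55$ used in [4], it sends $(E,I)$, up to a common factor, through
$$(8000,2000)\to(6000,2400)\to(3600,1800)\to(1800,1080)\to(720,540)\to(180,216)\to(0,54)\to(0,0).$$
The main difficulty is the first stage. Identical halves have an LAI fixed point, and we must show that a fixed wiring cannot hold any initial state near it.

### 1.5 Phase diagram

Comparing $1/(4\alpha)$ with the two ends of the LAI window gives the following picture.

| Inhibitory fraction | Persistence on all tree-like wirings (any $k$) | Self-silencing tree-like wirings (large $k$) |
|---|---|---|
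| $\alpha\le1/6$ | whole window | nowhere |
| $1/6<\alpha<1/5$ | $\gamma<1/(4\alpha)$ | $\gamma>1/(4\alpha)$ |
| $1/5\le\alpha<1/2$ | not guaranteed | whole window |

## Conclusions and Discussion

Jensen's force makes very low activity grow. Persistence also requires that inhibition never overtake excitation at higher levels of activity. For $4\alpha\gamma<1$ the degrees alone ensure this. For $4\alpha\gamma>1$ and large $k$ it depends on the global wiring. In that regime, no theory based only on the neighborhood of a typical node can decide whether the LAI phase exists.

The results have limits. Theorem 1 guarantees persistence, but does not say that the activity is low or asynchronous. The connectivity required in Theorem 2 depends on $\alpha$ and $\gamma$ and is not explicit. For $k=15$ we obtain only the funnel, which silences a particular initial state. The line $4\alpha\gamma=1$ itself is not treated. Finally, the value $1/5$ relies on equal synaptic strengths and on the piecewise-linear transfer function. Its agreement with the cortical proportion is a property of this model, and we do not offer it as a biological explanation.

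## Methods

Constants $c,C$ may change from line to line. Unless stated otherwise, they may depend on $\alpha,\gamma,k,\varepsilon$.

### Persistence: proof of Theorem 1

The hypothesis forces $\alpha<1/5$. Hence $k_e>4k_i$, so $k_e\ge5$. Also $\gamma/k<1$.

**One step.** Given the present state, $E_{t+1}$ and $I_{t+1}$ are sums of at most $kE_t$ independent indicators. Suppose $I_t\le E_t/2$ and put $\eta=(1-4\alpha\gamma)/6$. By Eq. (1) and Hoeffding's inequality, with probability at least $1-2e^{-cE_t}$ we have $E_{t+1}\ge(\frac12-\eta)E_t$ and $I_{t+1}\le(\alpha\gamma+\eta)E_t$. Therefore
$$E_{t+1}\ge E_t/3,\qquad I_{t+1}\le E_{t+1}/2. \tag{2}$$

**Small sets grow.** As in the monotone case [1,2], we use the expansion of small sets. Fix $T$ with $(\gamma/k)r^{T-1}\ge4$, and set $\varepsilon=1/(3k^{T+1})$ and $m_1=m/(2k^{T+1})$. We claim that
$$I_0\le E_0/2,\quad E_0\le m_1\quad\Longrightarrow\quad \mathbb P(E_T<2E_0)\le e^{-cE_0}. \tag{3}$$

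Let $S_0$ be the active set and $S_{t+1}$ the set of out-neighbors of $S_t$. Form the space-time graph $\mathcal K$ on the points $(v,t)$ with $v\in S_t$ and $t\le T$, linking $(u,t)$ to $(v,t+1)$ when $u\to v$. Only points of $\mathcal K$ can be active, and $|\mathcal K|\le k^{T+1}|S_0|\le m$.

Let $w(v)$ count the appearances of $v$ in $\mathcal K$. A link $u\to v$ appears at most $\min\{w(u),w(v)\}$ times. Applying tree-likeness to the sets $\{w\ge a\}$ and summing over $a\ge1$ shows that $\mathcal K$ has at most $(1+\varepsilon)|\mathcal K|$ links. Summing over its points at positive times,
$$\sum(\text{in-degree}-1)\le\varepsilon|\mathcal K|+|S_0|\le\tfrac43|S_0|\le2E_0 .$$
Call a link *colliding* if its endpoint has in-degree at least two. There are at most $4E_0$ such links.

Call a link leaving time $0$ *spoiled* if some directed path starting with it contains a colliding link. Choose such a path and take its first colliding link. From that link the path can be traced back uniquely, so at most $4E_0$ links are spoiled.

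There are $k_eE_0\ge5E_0$ links between excitatory nodes at the first step, so at least $E_0$ of them are unspoiled. They start disjoint trees in which every point has only one possibly active input. Activity along the excitatory paths of these trees forms independent branching processes. Each contributes at most $k^T$ nodes at time $T$, with mean $(\gamma/k)r^{T-1}\ge4$. Hoeffding's inequality gives (3).

**Iteration.** Consider $T$ steps starting from $I\le E/2$. By (2) and (3), except with probability $Ce^{-cE}$, they preserve this condition and end with at least $\min\{2E,3^{-T}m_1\}$ active excitatory nodes. After $a$ successful rounds there are at least $\min\{2^aE_0,3^{-T}m_1\}$. Summing the failure probabilities over the first $\lceil t/T\rceil$ rounds proves the theorem. ∎

### Blocks and bundles

A *bundle* is a uniformly random simple set of links from one set of nodes to another, with prescribed degrees at most $k$. It is obtained by matching outgoing and incoming half-links uniformly and conditioning on simplicity. For bounded degrees and a growing number of links, this event has probability bounded away from zero [10, Theorem 5.1]. The same holds for regular directed graphs with loops forbidden [11]. Conditioning therefore multiplies probabilities by at most a constant. Different bundles are independent.

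A *block* of size $b$ has $(1-\alpha)b$ excitatory and $\alpha b$ inhibitory nodes. It is *full* if all its nodes are active. For blocks of equal size, $V$ is *driven by* $(P,Q)$ if the excitatory nodes of $P$ and the inhibitory nodes of $Q$ send all their links to $V$, through four bundles with the hyper-regular degrees.

In a *competition step* from a pair of blocks $(A,B)$ to a new pair $(A',B')$, the block $A'$ is driven by $(A,B)$ and $B'$ by $(B,A)$. This is the standard doubling that makes a system with negative feedback monotone [12].

**Proposition 3.** *Let $\gamma$ lie in the LAI window and let $k$ be large. There is $C$ such that, with probability $1-o(1)$ over the wiring as $b\to\infty$, a chain of $\lceil C\log b\rceil$ competition steps has the following properties.*

*(i) From every state of the first pair, with probability $1-O(b^{-1/3})$, the last pair is either silent or has one full and one silent block.*

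*(ii) If $A$ starts full and the nodes of $B$ start active independently with probability $\bar r$, then with probability $1-O(b^{-1/3})$ the chain ends with $A$ full and $B$ silent.*

The proof is given in SI-2 to SI-4.

### The funnel

Put $d=\lceil k/\gamma\rceil\le k_e$ and $\mu=k_i/d$. If $4\alpha\gamma>1$ and $k$ is large, then $4\mu>1$. Starting from $(E_0,I_0)=((1-\alpha)b,\alpha b)$, define
$$E_{t+1}=(E_t-I_t)_+,\qquad I_{t+1}=\mu E_t .$$
While $z=I_t/E_t$ is less than $1$, its next value is $\mu/(1-z)\ge4\mu z$. The sequence therefore reaches $(0,0)$ in a number of steps independent of $b$.

We realize this sequence on successive blocks whose common size is a large constant multiple of $b$. Let $F_t$ and $K_t$ be the active excitatory and inhibitory sets, of sizes $E_t$ and $I_t$. In the next block choose disjoint excitatory sets $F_{t+1},Z'$, a subset $Z\subseteq Z'$, and disjoint inhibitory sets $K_{t+1},K'$, wired as follows.

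| Source | Target set | Size of target set | Links received per node |
|---|---|---|---|
| $F_t$ | $F_{t+1}$ | $(E_t-I_t)_+$ | $k_e$ |
| $F_t$ | $Z$ | $(k_e/k_i)\min\{E_t,I_t\}$ | $k_i$ |
| $F_t$ | $K_{t+1}$ | $\mu E_t$ | $d$ |
| $K_t$ | $Z'$ | $(k_e/k_i)I_t$ | $k_i$ |
| $K_t$ | $K'$ | $I_t$ | $k_i$ |

All sizes are at most $Cb$, so the sets fit in half of each population. They are integers when $b$ is suitably divisible. The table uses exactly the outgoing links of $F_t$ and $K_t$, which we draw as four bundles, one for each pair of cell types. Four more bundles match the remaining half-links.

Nodes of $F_{t+1}\cup K_{t+1}$ have $j\ge k/\gamma$ and $l=0$, so they fire surely. Nodes of $Z$ have $j=l$, and all other nodes have $j=0$, so none of them fires. The funnel thus silences a full block $F_0\cup K_0$ whose surroundings are silent.

### The ring: proof of Theorem 2

Every layer is a block of size $n$, and links go only from one layer to the next. Begin with a chain of competition steps between the two halves of a layer. By Proposition 3(i), the active set becomes $A$, $B$ or empty, where $A$ and $B$ are known disjoint blocks.

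To halve them, split $A=A^1\cup A^2$ and $B=B^1\cup B^2$ into equal blocks. Drive their successors by
$$(A^1,B^1),\quad(A^2,A^2),\quad(B^1,A^1),\quad(B^2,B^2),$$
respectively. If $A$ was the active set, the new $A^1$ is full, the nodes of the new $A^2$ are independently active with probability $\bar r$, and both $B$-blocks are silent. The other case is symmetric. Now let $A^1$ compete with $A^2$, and $B^1$ with $B^2$. The rest of the layer is a silent block, driven by its predecessor alone. By Proposition 3(ii), the active set becomes $A^1$, $B^1$ or empty.

After a bounded number of halvings, the two candidates are small enough for the funnel. Split the layer into two equal blocks, one containing each candidate, and attach a funnel to each. Finally, identify the last layer with the first. The network is hyper-regular, with $\ell=\Theta(\log n)$ layers and $N=n\ell$ nodes. With probability $1-o(1)$, all its chains satisfy Proposition 3 and property (a) holds (SI-1). Fix such a wiring.

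The initial state of each layer launches a wave that advances one layer per step, and different waves never interact. Each wave reaches the first layer within $\ell$ steps. Whatever its state then, it dies during the next lap, except with probability $O(n^{-1/3})$. Hence
$$\mathbb P(\tau>2\ell)=O(\ell n^{-1/3})\le N^{-1/4}$$
for large $n$. ∎

## Supplementary material

### 1 Tree-likeness

Each nonempty bundle has $D\ge cn$ links. In its matching, $a$ prescribed distinct links are all present with probability at most
$$\frac{k^{2a}}{D(D-1)\cdots(D-a+1)}\le\Big(\frac{ek^2}{D}\Big)^a.$$
Thus any $a$ prescribed links belong to the network with probability at most $(C/n)^a$.

If a set spans more than $1+\varepsilon$ links per node, so does one of its connected components. Such a component, with $s$ nodes, contains a spanning tree and $a=\lfloor\varepsilon s\rfloor+2$ further links. Each node has at most $2n$ possible incident links, so there are at most $N4^s(2n)^{s-1}$ possible trees. The expected number of these subgraphs is at most
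$$N4^s(2n)^{s-1}\binom{s^2}{a}\Big(\frac Cn\Big)^{s-1+a}\le N\Big(\frac{C's}{n}\Big)^{a},$$
where we used $s\le a/\varepsilon$. The sum over $s\le n/(2C')$ is $O(N/n^2)=o(1)$. With $n=N$, the same count applies to the uniformly random hyper-regular network.

Similarly, the expected number of cycles of length $s$, ignoring orientation, is at most $\ell C^s$. The expected number of nodes whose ball of radius $R$ contains a cycle is therefore at most $\ell C^R$. This is $o(N)$ for $R=c\log N$ with $c$ small. Markov's inequality completes the proof of Theorem 2(a).

### 2 Distribution of the input, uniformly over states

The *level* of a subset of a population is $k$ times its density. Let $J_x$ and $L_y$ be independent Poisson variables with means $(1-\alpha)x$ and $\alpha y$.

**Lemma 4.** *Let $0<\eta<1$ and $k\ge k_0(\alpha,\eta)$. Let $h(j,l)$ change by at most $1$ when either argument changes by $1$. Let $W$ be either population of a block of size $b$ driven by $(P,Q)$. With probability $1-O(b^{-2})$, every set $S$ of active source nodes, with excitatory level $x$ and inhibitory level $y$, satisfies*
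$$\Big|\frac1{|W|}\sum_{v\in W}h(j_v,l_v)-\mathbb E\,h(J_x,L_y)\Big|\le\eta(x+y).$$

*Proof.* We may work with the unconditioned matchings. Put $s=|S|$ and $\sigma=x+y$. The number of links from $S$ to $W$ is
$$D=ks|W|/b=((1-\alpha)x+\alpha y)|W|,$$
so $\alpha ks\le D\le\sigma|W|$.

*Case $\sigma\ge1/k$.* The counts $j_v$ and $l_v$ are independent hypergeometric variables. Coupling sampling with and without replacement changes $j_v$ by $O(x/b)$ in mean. The resulting binomial variable can be coupled to $J_x$ with mean difference at most $x^2/k$, term by term. An independent coupling gives at most $2\sqrt x$. The smaller bound is at most $2k^{-1/3}x$. The same holds for $l_v$, so the mean of our average is within $\eta\sigma/2$ of $\mathbb Eh(J_x,L_y)$.

Moving one link changes the sum by at most $2$. By Azuma's inequality, a further deviation $\eta\sigma/2$ has probability at most
$$2\exp\big(-\eta^2\sigma^2|W|^2/(32D)\big)\le2\exp(-\eta^2\alpha ks/32).$$
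Here $s\ge\alpha b/k^2$, so there are at most $(ek^2/\alpha)^s$ sets of size $s$. For large $k$ the union bound is exponentially small in $b$.

*Case $\sigma<1/k$.* Now $s\le b/k^2$. Expose the $D$ links in turn, and call a link a repeat if its target has already been hit. Each is a repeat with conditional probability at most $2D/|W|\le2\sqrt{s/b}$. For large $k$, at least $\eta D/4$ repeats occur with probability at most
$$2^D\big(2\sqrt{s/b}\big)^{\eta D/4}\le(s/b)^{3s}.$$
Multiplying by $\binom bs$ and summing over $s\ge1$ gives $O(b^{-2})$.

Let $\bar h$ be the affine function equal to $h$ at $(0,0)$, $(1,0)$ and $(0,1)$. Its average over $W$ is exactly $\mathbb E\bar h(J_x,L_y)$, and $|h-\bar h|\le2(j+l-1)_+$. With fewer than $\eta D/4$ repeats, the total error is at most $\eta\sigma/2+\sigma^2\le\eta\sigma$. ∎

We use the lemma for a fixed finite list of functions $h$, and once for the reversed excitatory-to-excitatory bundle, which has the same law. With probability $1-o(1)$, all these bounds hold at all $O(\log b)$ steps. From now on such a wiring is fixed, and probabilities refer to the dynamics.

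### 3 The two-block map

Define
$$G(x,y)=\gamma\,\mathbb E(J_x-L_y)_+,\qquad H=\min\{k,G\},\qquad\lambda(x)=G(x,x)/x .$$
Then $\partial_xG=r\,\mathbb P(J_x\ge L_y)$ and $\partial_yG=-\alpha\gamma\,\mathbb P(J_x>L_y)$. Thus $G$ is Lipschitz, convex in $x$, and strictly decreasing in $y$ for $x>0$. Jensen's inequality and the event $\{J_x=1,L_y=0\}$ give
$$rx-\alpha\gamma y\le G(x,y)\le rx,\qquad G(x,y)\ge rxe^{-x}\quad\text{for }y\le x. \tag{4}$$

**Lemma 5.** *Let $\gamma$ lie in the LAI window.*

*(a) There is $x_1$ such that $\lambda(x_1)<1$, $r\,\mathbb P(J_x\ge L_x)>1$ on $[0,x_1]$, and $G(x,x)\le\lambda(x_1)\max\{x,x_1\}$ for all $x$.*

*(b) Given $\delta,\zeta\in(0,1)$, there is $\chi<1$, independent of $k\ge rx_1$, such that*
$$\frac{H(y,x)}{H(x,y)}\le\chi\,\frac yx\qquad\text{for }\delta\le x\le k,\ \ 0\le y\le(1-\zeta)x.$$

*Proof.* (a) Write $\pi_a=\mathbb P(J_x-L_x\ge a)$. The Poisson identity $\mathbb E[J\phi(J)]=\mathbb EJ\;\mathbb E\phi(J+1)$ gives $\lambda=r\pi_0-\alpha\gamma\pi_2$. Also,
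$$0<\frac{d}{dx}G(x,x)=r\pi_0-\alpha\gamma\pi_1<\lambda(x).$$
So $G(x,x)$ increases, while $\lambda$ decreases strictly from $r$ to $\bar r$ and equals $1$ at a unique $x^*$. On $(0,x^*]$ we have $r\pi_0>\lambda\ge1$, and $r\pi_0=r$ at $x=0$. Take $x_1$ slightly above $x^*$.

(b) The case $y=0$ is trivial. For $y>0$, the ratio
$$R(x,y)=\frac{G(y,x)/y}{G(x,y)/x}$$
increases strictly in $y$ and equals $1$ at $y=x$. Hence $R(x,y)\le R(x,(1-\zeta)x)<1$. This bound is continuous in $x$. As $x\to\infty$ it tends to
$$\frac{(r-\alpha\gamma/(1-\zeta))_+}{r-\alpha\gamma(1-\zeta)}<1,$$
so its supremum over $x\ge\delta$ is less than $1$. This settles the case $G(x,y)\le k$. Otherwise $x>k/r\ge x_1$. Then $H(x,y)=k\ge x$, and convexity gives $H(y,x)\le\lambda(x)y\le\lambda(x_1)y$. ∎

### 4 Competition: proof of Proposition 3

Choose $\delta<\min\{1,x_1\}$ with $re^{-2\delta/\bar r}>1$. By Lemma 5(a), we can choose $\rho>1/r$ and $\nu>0$ such that
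$$\mathbb P(J_x\ge L_x)\ge\rho+5\nu,\qquad\mathbb P(J_x-L_x=1)\ge3\nu\qquad(\delta\le x\le x_1). \tag{5}$$
Next take $\zeta<(1-\bar r)/2$ small, then $\eta$ small, then $k$ large, and finally $b$ large. Constants in $O(\eta)$ and $O(\zeta)$ do not depend on $k$ or $b$.

**Typical steps.** Let $x,\tilde x$ be the excitatory and inhibitory levels of activity in $A$, and $y,\tilde y$ those in $B$. Put
$$\sigma=x+\tilde x+y+\tilde y,\qquad M=\sigma b/k,\qquad u=\max\{x,y\},\qquad q=\min\{x,y\}/u.$$
The number of active nodes lies between $\alpha M$ and $M$. Primes denote the next step. Call a step *typical* if $x'$ and $\tilde x'$ are within $\eta\sigma$ of $H(x,\tilde y)$, and $y'$ and $\tilde y'$ are within $\eta\sigma$ of $H(y,\tilde x)$.

A step is typical with probability at least $1-8e^{-c_\eta M}$, with $c_\eta$ independent of $k$. To see this, apply Lemma 4, with a smaller tolerance, to $h=\min\{(j-l)_+,k/\gamma\}$. The expected levels in $A'$ are then within $\eta\sigma/4$ of $\mathbb E\min\{k,Z\}$, where $Z=\gamma(J_x-L_{\tilde y})_+$ and $\operatorname{Var}Z\le\gamma^2\sigma$. If $\mathbb EZ\le k/2$, this expectation differs from $H(x,\tilde y)$ by at most $\operatorname{Var}Z/(2k)$. Otherwise $\sigma\ge k/(2\gamma)$, and the difference is at most $\gamma\sqrt\sigma$. Both errors are below $\eta\sigma/4$ for large $k$. The same applies to $B'$, and Bernstein's inequality controls the fluctuations.

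Call a nonsilent state *matched* if $|x-\tilde x|$ and $|y-\tilde y|$ are at most $8\eta\sigma/\bar r$. After a typical step, either the state is matched or $\sigma'<\bar r\sigma/4$. From a matched state, a typical step gives
$$x'=H(x,y)+O(\eta)u,\qquad y'=H(y,x)+O(\eta)u. \tag{6}$$
By (4), $\sigma'\ge(2\bar r-O(\eta))u$, whereas $\sigma\le(4+O(\eta))u$. So the new state is matched. Eq. (4) also gives $u'\ge\bar ru/2$ always, and $u'\ge r_1u$ when $u\le2\delta/\bar r$, for a constant $r_1\in(1,2)$.

Call a state *established* if it is matched and $u\ge\delta$. We have shown that typical steps preserve this property. From an established state, a step is typical with probability at least $1-e^{-cb}$.

For a single block driving itself, the same computation applies with $(y,\tilde y)=(x,\tilde x)$. It gives the exponential lifetime on uniformly random networks quoted in Section 1.4.

**Step 1: the state becomes silent or established.** Set $\Psi=0$ for the silent state, $\Psi=k/(ub)\le1$ for matched states, and $\Psi=M$ otherwise. Every nonsilent state has $1/M\le\Psi\le M\le4b$. Since $M'\le kM/\alpha$, we always have $\Psi'/\Psi\le kM^2/\alpha$.

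Suppose the state is neither silent nor established. If $M\ge\sqrt k$, a typical step gives $\Psi'\le\Psi/r_1$. Indeed, a matched state grows by a factor of at least $r_1$, while an unmatched state either becomes matched or shrinks by a factor of at least $4$. Thus, for large $k$,
$$\mathbb E\,\Psi'/\Psi\le\frac1{r_1}+\frac{8kM^2}{\alpha}e^{-c_\eta M}\le\frac{1+1/r_1}{2}<1 .$$

If $M<\sqrt k$, at most $k^{3/2}$ nodes can fire, each with probability at most $1/2$. The next state is silent with probability at least $c_0=2^{-k^{3/2}}$. For a small $\theta\in(0,1)$,
$$\mathbb E(\Psi'/\Psi)^\theta\le(1-c_0)(k^2/\alpha)^\theta<1.$$

Using Jensen's inequality in the first case, we obtain $\mathbb E(\Psi'/\Psi)^\theta\le1-c$ in both. The probability of remaining neither silent nor established for $t$ steps is therefore at most $(4b)^{2\theta}(1-c)^t$. This is at most $1/b$ for some $t=O(\log b)$.

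**Step 2: ties are broken.** Suppose the state is established, the steps are typical, and $q$ stays above $1-\zeta$. By (6) and Lemma 5(a),
$$u'\le\big(\lambda(x_1)+O(\zeta+\eta)\big)\max\{u,x_1\},$$
and the prefactor is less than $1$. After $O(\log k)$ steps, $u$ therefore stays at most $x_1$.

Call an established state *tied* if $q>1-\zeta$ and $u\le x_1$. Start from a tied state at time $0$, and let $\mathcal T$ be the event that it stays tied up to time $T=\lceil C\log b\rceil$. We show that, for $C$ large enough,
$$\mathbb P(\mathcal T)=O(T/\sqrt b). \tag{7}$$
The proof compares two estimates of the damage caused by activating one node.

By (5) and Lemma 4, any tied state has two consequences for the excitatory nodes of the next $A$-block. A fraction at least $\rho+4\nu$ of them has $j\ge l$, and a fraction at least $2\nu$ has $j-l=1$. Let $U$ be the latter set at time $1$. Its nodes have independent states $X_v$ with mean $p=\gamma/k$.

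Generate the trajectory $X$ with independent uniform variables, a node $w$ firing when $\xi_w\le p_w$. For $v\in U$, let $X^v$ use the same variables but force $v$ to fire. By induction, $X^v\ge X$ on all $A$-blocks and $X^v\le X$ on all $B$-blocks. Let $D^v_t$ be the set of excitatory nodes of $A_t$ that are active in $X^v$ but not in $X$.

*Upper bound.* We use the familiar square-root bound on the total influence of a monotone function [13]. If $Y_t\le b$ counts the active excitatory nodes of $A_t$, then
$$p\sum_{v\in U}\mathbb E|D_t^v|=\operatorname{Cov}\Big(Y_t,\sum_{v\in U}X_v\Big)\le b^{3/2}. \tag{8}$$

*Lower bound.* Condition on a whole trajectory $X\in\mathcal T$. Let $R_t$ be the set of inactive excitatory nodes of $A_t$ with $j\ge l$. Its density is at least $\rho+4\nu-x_1/k\ge\rho+3\nu$.

Define sets $Q_t$ backwards in time. Let $Q_T$ be the whole excitatory population of $A_T$. Let $Q_t$ consist of the excitatory nodes of $A_t$ with at least $(\rho+\nu)k_e$ links into $R_{t+1}\cap Q_{t+1}$.

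Each $Q_t$ has density at least $1-\nu$. Indeed, by backward induction, $R_{t+1}\cap Q_{t+1}$ has density at least $\rho+2\nu$. Apply Lemma 4 to this set and the reversed bundle, with $h=((\rho+2\nu)k_e-j)_+$. The average of $h$ is at most $\sqrt k+\eta k$, and $h>\nu k_e$ outside $Q_t$. The complement of $Q_t$ thus has density at most $(\sqrt k+\eta k)/(\nu k_e)\le\nu$.

Now let $S\subseteq Q_t$ have level $z\le\nu/2$. By Lemma 4 with $h=(j-1)_+$, the number of repeats among its links to excitatory nodes is at most
$$(1-\alpha)b\,(z^2/2+\eta z)\le\nu k_e|S|.$$
So $S$ has at least $\rho k_e|S|$ distinct out-neighbors in $R_{t+1}\cap Q_{t+1}$.

Given $X$, the variables $\xi_w$ remain independent, and $\xi_w$ is uniform on $(p_w,1]$ when $w$ is inactive. If $w\in R_{t+1}$ has an in-neighbor in $D^v_t$, its nonnegative net input rises by at least one in $X^v$. It therefore joins $D^v_{t+1}$ with conditional probability at least $p$.

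Consequently, for inactive $v\in U\cap Q_1$, the size of $D^v_t\cap Q_t$ dominates a branching process with offspring law $\mathrm{Bin}(\lfloor\rho k_e\rfloor,p)$, until its level exceeds $\nu/2$. This process is supercritical for large $k$, because $r\rho>1$. For $C$ large, it exceeds $b$ by generation $T-1$ with probability at least $c$, by the Paley–Zygmund inequality. The eligible nodes $v$ have density at least $\nu-x_1/k\ge\nu/2$. Hence
$$\sum_{t\le T}\sum_{v\in U}\mathbb E|D^v_t|\ge c\,b^2\,\mathbb P(\mathcal T).$$
Together with (8), this proves (7). So within $O(\log b)$ steps we reach an established state with $q\le1-\zeta$, except with probability $O(b^{-1/3})$.

**Step 3: the leader wins.** Say $y\le(1-\zeta)x$. Along typical steps, (6) and Lemma 5(b) give
$$y'/x'\le\chi\,y/x+O(\eta).$$
Thus $A$ keeps its lead, and $q=O(\eta)$ after a bounded number of steps. From then on, (4) gives $x'\ge\min\{k,rx\}-O(\eta)x$. After $O(\log k)$ further steps, $x$ and $\tilde x$ are $k-O(\eta)k$, while $y$ and $\tilde y$ are $O(\eta)k$.

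Call the inactive nodes of $A$ and the active nodes of $B$ *defects*. Their four levels sum to $\Delta=O(\eta)k$. They now disappear as in the decoding of expander codes [14]. Put $2\kappa=\min\{\alpha,\,1-\alpha-1/\gamma\}>0$. A node with $a$ defective inputs has net input $k_e-a$ in $A'$, and $a-k_i$ in $B'$. It can therefore be a defect only if $a\ge2\kappa k$.

Apply Lemma 4 to the set of defects, with $h=(j+l-\kappa k)_+$. When $\Delta\le\kappa k/2$, the Poisson expectation of $h$ is at most $\Delta/(2\kappa k)$. This follows from $(z-a)_+\le z^2/(4a)$ applied to the centered total count. Since $h\ge\kappa k$ at every new defect,
$$\Delta'\le\frac4\kappa\Big(\eta+\frac1{2\kappa k}\Big)\Delta\le\frac\Delta2$$
holds surely. After $O(\log b)$ steps no defect remains.

Competition steps preserve the silent state and the two states with one full and one silent block. Steps 1–3 therefore prove (i). In (ii), the initial state is established and has $y\le(1-\zeta)x$, except with probability $e^{-cb}$, so Step 3 applies directly. ∎
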